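# A sharp threshold for recovering unbiased kinetics from equilibrium simulations at multiple thermodynamic states

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the kinetics of an unbiased system can be recovered efficiently from equilibrium simulations at biased thermodynamic states. The dynamics is a reversible jump process, discretized into $n$ states on which it need not be Markovian. Let $F$ bound the free energy step between neighboring states, and let $t_{\rm loc}$ bound the relaxation time inside a state. The answer is decided by
$$\Theta=\tfrac14\,t_{\rm loc}\max_{0\le\beta\le F}(F-\beta)\tanh(\beta/2).$$
If $\Theta<1$, transition counts from umbrella sampling determine the unbiased transition probabilities at all times, to accuracy $\varepsilon$, at a cost polynomial in $n/\varepsilon$. If $\Theta>1$, there are systems for which every choice of biases on the discrete states, and every estimator, needs exponentially long simulations. Relaxation timescales remain accessible at polynomial cost for every $\Theta$. So do the transition probabilities, if trajectories may start far from global equilibrium.

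## I. Introduction

Molecular processes such as folding and ligand release involve waiting times far beyond the reach of direct simulation. To describe them one needs the populations of the long-lived states, the speed at which these states are left, and the destinations reached.

One way to obtain the populations is to simulate biased ensembles and reweight them, as in umbrella sampling with WHAM or MBAR [1–3]. For this task, polynomial relative-error guarantees are available when the coordinates orthogonal to the bias mix rapidly [4].

Markov state models (MSMs) address the kinetics by counting transitions between discrete states [5]. Wu, Mey, Rosta and Noé [6] joined the two approaches in dTRAM, which accepts trajectories from several thermodynamic states and does not assume global equilibrium. Their aim was to give MSMs the speedup of enhanced sampling. They also pointed out a limit: applied to umbrella sampling, dTRAM returns the unbiased equilibrium distribution but no unbiased transition matrix.

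Two kinds of remedy are in use. One assumes a diffusion model along the biased coordinate [7,8]. The other adds unbiased trajectories started away from equilibrium [9,10]. This leaves open whether either is necessary.

The closest rigorous results do not decide the question. MSM errors have been bounded through the projection errors of slow eigenfunctions [11]. Entropy bounds for effective dynamics become small when the unresolved coordinates are much faster than the resolved ones [12,13]. Rare-event statistics can be estimated with polynomial relative variance when the chain is fully observed and its initial states are spread uniformly [14].

In the present paper we answer the question for a general class of reversible systems. Below an explicit threshold, equilibrium umbrella data suffice for arbitrary accuracy at all times. Above it, no analysis of such data is efficient on the whole class. In that regime the freedom to use nonequilibrium data, which distinguishes dTRAM from WHAM, is necessary. To our knowledge, neither side of this threshold was known.

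## II. Kinetics from multiple thermodynamic states

### A. Dynamics, discretization and bias

Let $X_t$ be a Markov jump process on a finite configuration space of arbitrary size. It has rates $r(x,y)$, equilibrium distribution $\mu>0$, and symmetric fluxes $J(x,y)=\mu(x)r(x,y)$. The space is divided into states $S_1,\dots,S_n$, with $n\ge2$ and $\pi_i=\mu(S_i)$.

The states are the vertices of a known connected graph. Every ball of radius $R$ has at most $(2R+1)^d$ vertices, as for a grid in $d$ collective variables. We write $i\sim j$ for neighbors and $|i-j|$ for graph distance, and assume the following.

1. **Motion is local.** Jumps stay within a state or go to a neighboring state. From every configuration, the total rate of leaving its state is at most $1$. This fixes the unit of time.
2. **Neighbors overlap.** If $i\sim j$, then $|\ln(\pi_i/\pi_j)|\le F$, and the total flux from $S_i$ to $S_j$ is at least $\alpha\min(\pi_i,\pi_j)$.
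3. **States relax.** The process confined to any one state has relaxation time (inverse spectral gap) at most $t_{\rm loc}$.

The positive parameters $F,t_{\rm loc},\alpha,d$ are fixed and known. Constants $C,c>0$ depend only on them and may change from line to line. Barriers may be proportional to $n$, so waiting times may be exponential in $n$.

We wish to estimate the unbiased transition matrices $P(t)$, with entries
$$p_{ij}(t)=\mathbb P_\mu(X_t\in S_j\mid X_0\in S_i).$$

As in dTRAM, a thermodynamic state is given by bias factors $\gamma_i\ge0$. Its equilibrium distribution $\mu^\gamma$ is proportional to $\gamma_i\mu$ on $S_i$, and its dynamics is reversible for $\mu^\gamma$. For $x\in S_i$ and $y\in S_j$, the biased rate $r^\gamma(x,y)$ may be any function of $r(x,y),r(y,x),\gamma_i,\gamma_j$ satisfying
$$r^\gamma(x,y)=r(x,y)\ \text{ if }\gamma_i=\gamma_j>0,\qquad \gamma_i\,r^\gamma(x,y)\le\max(\gamma_i,\gamma_j)\,r(x,y).\tag{1}$$
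The Metropolis, heat-bath and square-root rules all qualify.

A *protocol* performs a sequence of runs of total length at most $T$. Before each run it chooses a bias and a length, possibly using earlier data. It is an *equilibrium protocol* if each run starts with a fresh sample from its own $\mu^\gamma$. More generally, it is *within $w$ of equilibrium* if each chosen initial distribution is at most $e^w\mu^\gamma$. Initial configurations are supplied free of charge.

### B. The threshold

Define
$$\Psi=\max_{0\le\beta\le F}(F-\beta)\tanh\frac\beta2,\qquad \Theta=\frac{t_{\rm loc}\Psi}{4},\qquad a_*=\max_{0<\beta\le F}\Big[F-\beta-\frac4{t_{\rm loc}}\coth\frac\beta2\Big].$$
Then $a_*>0$ exactly when $\Theta>1$.

**Theorem 1.**

**(a)** *Let $\Theta<1$ and $\varepsilon,\delta\in(0,\frac12]$. There is a nonadaptive equilibrium protocol with $T\le(n/\varepsilon)^C\ln(1/\delta)$, and an estimator using only its transition counts, such that for every system in the class*
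$$\max_i\sum_j|\hat p_{ij}(t)-p_{ij}(t)|\le\varepsilon\tag{2}$$
*holds simultaneously for all $t\ge0$, with probability at least $1-\delta$.*

**(b)** *Let $\Theta>1$, $d\ge2$, $\alpha\le e^{-F}/8$ and $0<a<a_*$. For all large $\ell$, there are a time $t$ and two systems in the class, with $n=8\ell+1$ and the same $\mu$, that have the following property. Any protocol within $w$ of equilibrium that achieves (2) at time $t$ with $\varepsilon=\frac12$, with probability at least $\frac23$ in both systems, has*
$$T\ge\tfrac13\,e^{a\ell-w}.\tag{3}$$
*This holds even if $\mu$ is known and full configurations are observed.*

The proofs are in Appendices A and B.

### C. Solution method

The estimator in Theorem 1(a) uses one flat-bottomed umbrella for each state $k$. Set $\gamma_j^{(k)}=1$ for $|j-k|\le R$ and $\gamma_j^{(k)}=0$ otherwise. Let $c^{(k)}_{ij}(s)$ count the runs in umbrella $k$ that start in $i$ and are in $j$ at time $s$. For short times put
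$$\hat P(s)_{kj}=c^{(k)}_{kj}(s)\Big/\sum_l c^{(k)}_{kl}(s),\tag{4}$$
with $s$ rounded down to a fine grid. The histograms of initial states estimate $\pi_i/\pi_j$ for $i\sim j$. Multiplying these ratios along a spanning tree and normalizing gives $\hat\pi$.

To reach long times, choose a lag $\tau$ and a number $\kappa\in(0,1)$. Write $P_m=P(m\tau)$ and define matrices $K_m$ by
$$P_m=K_m+\kappa\sum_{a=0}^{m-1}K_aP_{m-1-a}.\tag{5}$$
We then proceed in three steps.

1. Insert (4) into (5) and solve for $\hat K_0,\dots,\hat K_M$.
2. Put $\hat K_m=(1-\kappa)^mI$ for $m>M$, and use (5) to obtain all later $\hat P_m$.
3. Return $\hat p_{ij}(m\tau)=(\hat\pi_j/\hat\pi_i)(\hat P_m)_{ji}$.

We take $\kappa=e^{-\tau}$ and $\tau\in[\tau_0,2\tau_0]$, where $\tau_0$ is a constant. Every $t\ge\tau_0$ is a multiple of such a lag, and shorter times need no extrapolation. Both $M$ and $R$ are of order $\ln(n/\varepsilon)$.

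Equation (5) is related to memory-kernel and transfer-tensor methods [15,16]. Those methods remove the whole local equilibrium component at each step. Here only a small fraction $\kappa$ is removed, in the spirit of Nummelin's splitting [17]. This lets us prove decay of the memory all the way up to $\Theta=1$.

### D. Relaxation timescales have no threshold

Let $t_1\ge t_2\ge\cdots$ be the relaxation times of the full unbiased process.

**Theorem 2.** *For every $\Theta$ and $\varepsilon,\delta\in(0,\frac12]$, equilibrium umbrella runs with $T\le(n/\varepsilon)^C\ln(1/\delta)$ give estimates that satisfy, with probability at least $1-\delta$,*
$$(1-\varepsilon)\,t_j\le\hat t_j\le(1+\varepsilon)(t_j+t_{\rm loc}+3),\qquad j=1,\dots,n-1.$$

Above the threshold, equilibrium data thus still reveal how fast the slow processes are. They can fail to reveal where those processes lead.

### E. Releasing the bias removes the threshold

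Suppose instead that we equilibrate in a single state, switch the bias off, and record the discrete trajectory. Such a run is within $Cn$ of equilibrium.

**Theorem 3.** *For every $\Theta$ and $\varepsilon\in(0,\frac12]$, released runs and two-state umbrellas with $T\le Cn^{17}\varepsilon^{-5}$ give an estimator with the following property. With probability at least $\frac23$, (2) holds at all multiples of a lag $\tau\le Cn^4/\varepsilon$.*

The estimator is a multistate reactive-flux formula of the type introduced in Refs. [18,19]. We have not optimized the exponents. By (3), a distance from equilibrium of order $n$ is also necessary for polynomial cost when $\Theta>1$.

## III. Results

### A. Illustrative example

The systems in Theorem 1(b) have a reactant well $A$, a barrier, and a long descent to a junction. There the route divides toward two products, $B_1$ and $B_2$. A single unresolved coordinate $y\ge0$ has equilibrium weight $e^{-y}$ in every state.

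Each downhill step lowers the free energy by $F$. Of this, $\beta$ drives the motion and $F-\beta$ is stored in $y$. The descent has speed $\tanh(\beta/2)$, so energy can be stored at rate $\Psi$. Relaxation within the states removes it at a rate that can be as low as $4/t_{\rm loc}$. The number $\Theta$ is the ratio of these two rates.

For $\Theta>1$, reactive trajectories reach the junction with $y$ proportional to the length of the descent. We let the product be decided at such values of $y$. These values are exponentially rare in every biased equilibrium, because the bias does not change the distribution within a state.

### B. Umbrella sampling

For small $F$ we have $\Psi\simeq F^2/8$. Consider a coordinate with diffusion constant $D$ and maximal mean force $f$, in units of $k_BT$ per length. Bins of width $h$ give $F=fh$ and a time unit $h^2/(2D)$. In physical units, the threshold for fine bins is therefore
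$$Df^2\,t_{\rm loc}=16.$$

In the hard systems every one-state and two-state umbrella relaxes in bounded time, and the free energies are easy to obtain. Comparing these relaxation times with the run lengths, as suggested in Refs. [6,8], gives no warning about the kinetics.

The loss can amount to almost the whole speedup. One unbiased trajectory started in $A$ reveals the product in time $e^{(F+o(1))\ell}$, while $a_*\to F$ as $t_{\rm loc}\to\infty$.

## IV. Conclusions

Equilibrium enhanced sampling determines the unbiased transition matrices at polynomial cost when $\Theta<1$, and can require exponential cost when $\Theta>1$. The positive result needs neither a diffusion model nor a Markovian discretization. The negative result applies to every estimator, and it disappears when nonequilibrium trajectories are admitted.

These are worst-case statements for reversible jump processes and biases that are constant on the discrete states. The degree of the polynomial in Theorem 1(a) depends on the parameters, and our bound on it diverges as $\Theta\uparrow1$. The optimal degree, the critical case $\Theta=1$ and inertial dynamics remain open.

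## Appendix A: Derivation and proofs

### A.1 Notation

Inner products and the norms $\|\cdot\|_1,\|\cdot\|_2$ refer to $\mu$. The generator $L$ is self-adjoint, and
$$\mathcal E(f)=-\langle f,Lf\rangle=\sum_{\{x,y\}}J(x,y)(f(x)-f(y))^2.$$
Let $\Pi$ average a function over each state, and let $Q=I-\Pi$. Vectors $v\in\mathbb R^n$ are identified with functions constant on states. Then $P(t)=\Pi e^{tL}\Pi$. The density of local equilibrium in $S_i$ is $e_i=1_{S_i}/\pi_i$.

Write $L=L_0+\Gamma-I$. Here $L_0$ generates the jumps within states. The reversible Markov kernel $\Gamma$ jumps to a neighboring state or stays put. Jumps between states are thus *attempted* at rate one, and
$$e^{tL}=e^{-t}\sum_{a\ge0}\int_{s_0+\dots+s_a=t}e^{s_0L_0}\Gamma e^{s_1L_0}\cdots\Gamma e^{s_aL_0}\,ds,\tag{A1}$$
where the $a$th simplex has volume $t^a/a!$.

Put
$$G(v)=\sum_{i\sim j}\min(\pi_i,\pi_j)|v_i-v_j|,\qquad g(v)=\max_{i\sim j}\min(\pi_i,\pi_j)(v_i-v_j)^2.$$
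Summing along a shortest path gives
$$\pi_i|v_i-v_j|\le e^{F|i-j|}G(v),\qquad \pi_i(v_i-v_j)^2\le n^2e^{F|i-j|}g(v).\tag{A2}$$

We use three norms on matrices:
$$\|D\|=\max_i\|De_i\|_1,\qquad |D|_F=\max_i\sum_j|D_{ij}|e^{F|i-j|},\qquad [D]=\sup_{G(v)>0}\frac{\|Dv\|_1}{G(v)}.$$
The first is the operator norm for $\|\cdot\|_1$, so $\|P(t)\|=1$. The second is submultiplicative. The third is used when $D1=0$, in which case (A2) gives $[D]\le n|D|_F$.

Assumption 3 gives $\|Qf\|_2^2\le t_{\rm loc}\mathcal E(f)$. For $x\in S_i$ and $y\in S_j$ we have
$$(\Pi f)_i-(\Pi f)_j=-Qf(x)+(f(x)-f(y))+Qf(y).$$
Square this and sum against $J(x,y)$. Assumptions 1 and 2 give $\alpha\, g(\Pi f)\le3(t_{\rm loc}+1)\mathcal E(f)$. Hence
$$g(\Pi f)\le C\mathcal E(f),\qquad \min_{u\in\mathbb R}\sum_{S_i\cup S_j}\mu\,(f-u)^2\le C\mathcal E(f)\quad(i\sim j).\tag{A3}$$
Summing along paths also yields
$$t_1\le Cn^2/\min_i\pi_i.\tag{A4}$$

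### A.2 Decay of memory below the threshold

In this subsection $\Theta<1$. For $0<q\le1$ and $\sigma=1+q$, define
$$a_i(f)=\pi_i\,\big(\Pi|f|^\sigma\big)_i^{1/\sigma},\qquad \|f\|_*=\sum_ia_i(f),\qquad \Phi(f)=\sum_ia_i(f)^\sigma.$$
Jensen's inequality gives $\|f\|_1\le\|f\|_*$.

**Lemma 1.** *For a sufficiently small constant $q$,*
$$\Phi(e^{tL}f)^{1/\sigma}\le e^{-ct}\Phi(f)^{1/\sigma}+C\|f\|_1.$$

**Proof.** We may assume $f\ge0$ and $f\ne0$, so that $h=e^{tL}f$ is positive for $t>0$. Put $\phi(x)=(\pi_ih(x))^q$ for $x\in S_i$. Then $\Phi(h)=\langle h,\phi\rangle$ and
$$\frac{d}{dt}\Phi(h)=\sigma\sum_{\{x,y\}}J(x,y)\,(h(x)-h(y))\,(\phi(y)-\phi(x)).$$

For pairs within a state we use the Stroock–Varopoulos inequality
$$(u-v)(u^q-v^q)\ge\frac{4q}{\sigma^2}(u^{\sigma/2}-v^{\sigma/2})^2,$$
which is Cauchy–Schwarz applied to $\int_v^us^{(q-1)/2}ds$. By Assumption 3, these pairs contribute at most
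$$-\frac{4q}{\sigma t_{\rm loc}}\sum_i\pi_i^\sigma\Big[(\Pi h^\sigma)_i-(\Pi h^{\sigma/2})_i^2\Big]\le-\frac{4q}{\sigma t_{\rm loc}}\big(\Phi(h)-\|f\|_1^\sigma\big).$$
The last step uses $(\Pi h^{\sigma/2})^2\le(\Pi h)^\sigma$ and $\|h\|_1=\|f\|_1$.

For a pair in different states, order it so that $h(y)=e^{-\beta}h(x)$ with $\beta\ge0$. Then $\phi(y)\le e^{q(F-\beta)}\phi(x)$, so the contribution is nonpositive if $\beta\ge F$. If $\beta<F$, we have
$$\phi(y)-\phi(x)\le q(F-\beta)e^{qF}\phi(x),\qquad \phi(x)\le e^{2qF}\phi(y).$$
Also $h(x)-h(y)=(h(x)+h(y))\tanh(\beta/2)$. Therefore
$$(h(x)-h(y))(\phi(y)-\phi(x))\le q\Psi e^{3qF}\big(h(x)\phi(x)+h(y)\phi(y)\big).$$
By Assumption 1, these pairs contribute at most $\sigma q\Psi e^{3qF}\Phi(h)$. Altogether,
$$\frac{d\Phi}{dt}\le-q\Big[\frac4{\sigma t_{\rm loc}}-\sigma e^{3qF}\Psi\Big]\Phi+\frac{4q}{\sigma t_{\rm loc}}\|f\|_1^\sigma.$$
The bracket is positive for small $q$ because $\Theta<1$. Integrate and take $\sigma$th roots. ∎

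We fix this value of $q$.

**Lemma 2.** $\ \|e^{tL}f\|_*\le C(1+t)^d\big(e^{-ct}\|f\|_*+\|f\|_1\big)$.

**Proof.** Both norms are additive over states. We may thus assume that $f$ is supported in one state, so that $\Phi(f)^{1/\sigma}=\|f\|_*$.

The operator $e^{sL_0}$ contracts $\|\cdot\|_*$. The kernel $\Gamma$ contracts $L^\sigma(\mu)$ and spreads one state over at most $3^d$ states, each heavier by a factor at most $e^F$. Its norm for $\|\cdot\|_*$ is therefore at most $C_0=3^de^F$.

Put $\rho=\lceil(eC_0+1)t\rceil$. By (A1), the part of $e^{tL}f$ at distance greater than $\rho$ has norm at most
$$\sum_{a>\rho}\frac{(C_0t)^a}{a!}\|f\|_*\le e^{eC_0t-\rho}\|f\|_*\le e^{-t}\|f\|_*.$$
At most $(2\rho+1)^d$ states remain. On each of them $a_i\le\Phi^{1/\sigma}$, and Lemma 1 applies. ∎

Put $U=e^{\tau L}$ and $V=U-\kappa\Pi$. The identity $U^m=V^m+\kappa\sum_{a<m}V^a\Pi U^{m-1-a}$ shows, for any $\tau$ and $\kappa$, that
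$$K_m=\Pi V^m\Pi,\qquad K_m1=(1-\kappa)^m1.\tag{A5}$$

**Lemma 3.** *There is a constant $\tau_0\ge1$ such that, for $\tau\in[\tau_0,2\tau_0]$ and $\kappa=e^{-\tau}$,*
$$[K_m-(1-\kappa)^mI]\le Ce^{-cm}.$$

**Proof.** Write
$$V=W+\kappa e^{\tau L_0}Q,\qquad W=U-\kappa e^{\tau L_0}.$$
By (A1), $W$ preserves positivity. It satisfies $|Wf|\le U|f|$ and $\|Wf\|_1\le(1-\kappa)\|f\|_1$.

On each state, $e^{\tau L_0}Q$ has norm at most $2$ in $L^1$ and at most $e^{-\tau/t_{\rm loc}}$ in $L^2$. By Riesz–Thorin interpolation, its norm for $\|\cdot\|_*$ is at most $\zeta=2e^{-2q\tau_0/(\sigma t_{\rm loc})}$.

Let $B=C(1+2\tau_0)^d\ge1$, with the constants of Lemma 2. Choose $\tau_0$ so large that $Be^{-c\tau_0}\le\frac14$ and $B\zeta\le\frac18$. Then
$$\|Vf\|_1\le(1-\kappa)\|f\|_1+\kappa\zeta\|f\|_*,\qquad \|Vf\|_*\le B\|f\|_1+\tfrac12\|f\|_*.$$
As in the proof of Harris' theorem in Ref. [20], we combine the two bounds in one norm. The norm $\|f\|_1+\frac{\kappa}{2B}\|f\|_*$ is contracted by the factor $\max(1-\frac\kappa2,\frac34)$. Hence $\|V^mf\|_*\le Ce^{-cm}\|f\|_*$.

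For $v$ constant on states, $Vv=(1-\kappa)v+(U-I)v$. Therefore
$$V^mv-(1-\kappa)^mv=\sum_{a<m}(1-\kappa)^{m-1-a}V^a(U-I)v.$$
On $S_i$ we have $|Lv|\le\sum_{j\sim i}|v_j-v_i|$, so $\|Lv\|_*\le2e^FG(v)$. Apply Lemma 2 to $(U-I)v=\int_0^\tau e^{sL}Lv\,ds$ to get $\|(U-I)v\|_*\le CG(v)$. The displayed sum thus has norm at most $Cme^{-cm}G(v)$, and the factor $m$ is absorbed by decreasing $c$. ∎

### A.3 Total distance from local equilibrium

The next lemma holds for every $\Theta$. It prevents errors from accumulating over exponentially many lag times. Define
$$\operatorname{osc}(h)=\sum_{j\sim l}\ \min_{u\in\mathbb R}\sum_{S_j\cup S_l}\mu\,|h-u|.$$
The triangle inequality gives $G(\Pi h)\le\operatorname{osc}(h)$ and $\|Qh\|_1\le2\operatorname{osc}(h)$.

**Lemma 4.** *Let $h_t=e^{tL}e_i$ and $\tau\ge1$. Then $\sum_{m\ge1}\operatorname{osc}(h_{m\tau})\le Cn^4/\tau$.*

**Proof.** Put $\Lambda=-\ln\min_j\pi_j\le Cn$. For $|\varphi|\le1$, the analytic function $z\mapsto\langle\varphi,e^{zL}e_i\rangle$ is bounded by $e^{\Lambda/2}$ on $\operatorname{Re}z\ge0$ and by $1$ on the positive axis. The three-lines theorem, in the variable $\ln z$, bounds it by $e^{\Lambda|\arg z|/\pi}$. Cauchy's estimate on the disc $|z-t|\le t/(1+\Lambda)$ then gives
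$$\|Lh_t\|_1\le2(1+\Lambda)/t\le Cn/t.$$

We next use a truncation argument from the $L^1$ theory of elliptic equations [21]. Let $u$ be a median of $h_t$ on $S=S_j\cup S_l$, and put $f=\min((h_t-u)_+,s)$. Since $f$ is a nondecreasing $1$-Lipschitz function of $h_t$,
$$\mathcal E(f)\le-\langle f,Lh_t\rangle\le Cns/t.$$
The function $f$ vanishes on at least half the mass of $S$. Its variance on $S$ is therefore at least half its second moment. Applying (A3), and treating $u-h_t$ in the same way, we obtain
$$\mu\big(S\cap\{|h_t-u|\ge s\}\big)\le\frac{Cn}{ts}.$$
Integrate this over $1/t\le s\le e^\Lambda$, and use the bound $1$ for $s<1/t$. Summing over the at most $Cn$ edges gives
$$\operatorname{osc}(h_t)\le Cn^2(n+\ln t)/t\qquad(t\ge1).$$

By (A4), there is also a number $\bar t=e^{Cn}$ such that
$$\operatorname{osc}(h_t)\le3^d\|h_t-1\|_2\le3^de^{\Lambda/2-t/t_1}\le\bar t/t^2.$$
The first bound shows that the terms with $m\tau\le\bar t$ sum to at most $Cn^4/\tau$. The second shows that the rest sum to at most $2/\tau$. ∎

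### A.4 Short-time estimates

**Lemma 5.** *Let $t_{\max}\ge1$, $\eta\in(0,\frac12]$ and $R=\lceil e^{F+1}t_{\max}+\ln(2n/\eta)\rceil$. Use $(ne^R/\eta)^C\ln(1/\delta)$ equilibrium runs of length $t_{\max}$ in each umbrella. With probability at least $1-\delta$,*
$$\sup_{s\le t_{\max}}|\hat P(s)-P(s)|_F\le\eta,\qquad \max_i|\ln(\hat\pi_i/\pi_i)|\le\eta.$$

**Proof.** Start the unbiased process and the process in umbrella $k$ from local equilibrium in $S_k$. By (1), they can be coupled to agree unless more than $R$ jumps are attempted. Reaching state $j$ needs at least $|j-k|$ attempts.

The probability of at least $\rho$ attempts is at most $\exp(e^{F+1}t_{\max}-(F+1)\rho)$. Take $\rho=\max(R,|j-k|)$. The systematic error of entry $(k,j)$, multiplied by $e^{F|j-k|}$, is then at most $\eta/(2n)$.

It remains to estimate each umbrella transition probability within $\xi=\eta e^{-FR}/(2n)$. These probabilities are $1$-Lipschitz in time, so a grid of spacing $\xi/2$ suffices. State $k$ and each of its neighbors have probability at least $e^{-F(R+1)}/n$ in umbrella $k$. Hoeffding's inequality and a union bound give accuracy $\xi/2$ on the grid. They also give every neighboring log-ratio within $\eta/n$, which proves the claim for $\hat\pi$. ∎

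Applied to an umbrella, (A4) bounds its relaxation time by $Cn^3e^{2FR}$. The umbrellas used below therefore relax in polynomial time.

Let $\mathcal P=\sum_mP_mz^m$ and $\mathcal K=\sum_mK_mz^m$ be formal power series. Equation (5) states that
$$I+\kappa z\mathcal P=(I-\kappa z\mathcal K)^{-1}.\tag{A6}$$
Thus $\mathcal K=\sum_{a\ge1}(-\kappa z)^{a-1}\mathcal P^a$. It follows that $K_m$ is a combination, with coefficients of modulus at most one, of the $2^m$ products $P_{m_1}\cdots P_{m_a}$ with $\sum_i(m_i+1)=m+1$. The same holds for the estimates.

Counting attempts gives $|P(s)|_F\le\exp(e^Fs)$. Suppose that $\tau\le C$ and $M\tau\le t_{\max}$. Replacing one factor at a time shows that, on the event of Lemma 5,
$$|K_m|_F\le C^m,\qquad |\hat K_m-K_m|_F\le C^m\eta\qquad(m\le M).\tag{A7}$$

### A.5 Proof of Theorem 1(a)

Take $t_{\max}=2\tau_0M$ and work on the event of Lemma 5. The matrices (4) are stochastic, so $(\hat K_m-K_m)1=0$ for all $m$. Lemma 3 and (A7) give, uniformly in $\tau\in[\tau_0,2\tau_0]$,
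$$\Delta:=\sum_{m\ge0}[\hat K_m-K_m]\le nC^M\eta+Ce^{-cM}.$$
By (A6),
$$\hat{\mathcal P}-\mathcal P=(I+\kappa z\hat{\mathcal P})(\hat{\mathcal K}-\mathcal K)(I+\kappa z\mathcal P).$$
Suppose that $\|\hat P_a\|\le2$ for all $a<m$. Apply the coefficient of $z^m$ to $e_i$. Lemma 4 and $G(e_i)\le3^d$ give
$$\|(\hat P_m-P_m)e_i\|_1\le2\Delta\Big(G(e_i)+\sum_{a\ge0}G(P_ae_i)\Big)\le Cn^4\Delta.$$

Choose $M=\lceil C_1\ln(n/\varepsilon)\rceil$ and then $\eta=(\varepsilon/n)^{C_2}$, with constants large enough that the last bound is at most $\varepsilon/2$. Then $\|\hat P_m\|\le2$, and induction gives the bound for all $m$. For $t<\tau_0$ it follows directly from $\|\hat P(t)-P(t)\|\le3^dn\eta$.

By detailed balance,
$$\|(\hat P(t)-P(t))e_i\|_1=\sum_j\Big|\frac{\pi_j}{\pi_i}\hat P(t)_{ji}-p_{ij}(t)\Big|.$$
Replacing $\pi$ by $\hat\pi$ adds at most $2(e^{2\eta}-1)\le\varepsilon/2$. Finally, $R\le C\ln(n/\varepsilon)$, so Lemma 5 gives the stated cost. ∎

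### A.6 Proof of Theorem 2

We estimate an integrated correlation matrix, an idea used for model reduction in Ref. [22]. Take $\tau=1$ and $\kappa=1/(2+t_{\rm loc})$.

We have $-L\succeq Q/t_{\rm loc}$. The function $\lambda/(1+\lambda)$ is operator monotone and is at most $1-e^{-\lambda}$. Hence $I-U\succeq\kappa Q$. It follows that $-\kappa I\preceq V\preceq(1-\kappa)I$, so $V$ has $L^2$ norm at most $1-\kappa$. By (A5),
$$\begin{aligned}\mathcal D(v)&:=\frac{\kappa^2}2\sum_{m\ge0}\sum_{i,j}\pi_i(K_m)_{ij}(v_i-v_j)^2\\&=\kappa\|v\|_2^2-\kappa^2\langle v,(I-V)^{-1}v\rangle\\&=\min_f\big\{\langle f,(I-U)f\rangle+\kappa\|\Pi f-v\|_2^2\big\}.\end{aligned}$$

Let $H=(I-U)^{-1}$ on functions of mean zero. Its $j$th largest eigenvalue lies in $[t_j,t_j+1]$. Taking the Legendre transform of the last line shows that the inverse of $\mathcal D$ on mean-zero vectors is $\Pi H\Pi+\kappa^{-1}I$.

The nonzero eigenvalues of $\Pi H\Pi$ are those of $H-H^{1/2}QH^{1/2}$, and $0\preceq H^{1/2}QH^{1/2}\preceq\kappa^{-1}I$. The $j$th largest inverse eigenvalue of $\mathcal D$ therefore lies in $[t_j,t_j+t_{\rm loc}+3]$.

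Next, split any $f$ according to the spectrum of $-L$ at the value $1$. Applying (A3) to the low part and $g(v)\le2\|v\|_2^2$ to the high part gives $g(\Pi f)\le C\langle f,(I-U)f\rangle$. The variational formula then yields
$$g(v)\le C\mathcal D(v),\qquad \mathcal E(v)\le Cn\,\mathcal D(v).$$

For $|\lambda|\le1-\kappa$ we have
$$0\le(1-\kappa)^m-\lambda^m\le m(1-\kappa)^{m-1}(1-\kappa-\lambda).$$
Also $\langle v,((1-\kappa)I-V)v\rangle=\langle v,(I-U)v\rangle\le\mathcal E(v)$. The terms of $\mathcal D(v)$ with $m>M$ thus sum to at most $Cne^{-cM}\mathcal D(v)$.

Define $\hat{\mathcal D}$ from $\hat\pi$ and $\hat K_m$, keeping only $m\le M$. By (A2) and (A7),
$$|\hat{\mathcal D}(v)-\mathcal D(v)|\le\big(n^3C^M\eta+Cne^{-cM}\big)\mathcal D(v).$$
Choose $M$ and $\eta$ as in A.5, so that this factor and $\eta$ are at most $\varepsilon/4$. Let $\hat t_j$ be the inverse nonzero eigenvalues of $\hat{\mathcal D}$ relative to $\sum_i\hat\pi_iv_i^2$. The min–max principle completes the proof. ∎

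### A.7 Proof of Theorem 3

Let $\tau$ be a positive integer, and let $\mathbb E_k$ refer to an unbiased run from local equilibrium in $S_k$. Put
$$u_{klj}=\mathbb E_k\Big[1_{S_l}(X_1)\sum_{s=1}^\tau1_{S_j}(X_s)\Big].$$
By reversibility,
$$\pi_j(P(\tau)v-v)_j=\mathbb E_\mu\big[(v(X_0)-v(X_\tau))1_{S_j}(X_\tau)\big].$$
Telescope the difference over unit time steps and use stationarity. This gives
$$(P(\tau)v)_j=v_j+\sum_{k,l}\frac{\pi_k}{\pi_j}(v_k-v_l)\,u_{klj}.$$
Define $\hat P$ by the same formula, using $\hat\pi$ and averages $\hat u$ over $N$ runs from each state.

The probability of at least $\rho$ attempts in unit time is at most $1/\rho!$. With $\rho=|k-l|$, it follows that
$$\mathbb E|\hat u_{klj}-u_{klj}|\le\frac{\tau}{\sqrt{N\rho!}},\qquad \sum_ju_{klj}\le\frac\tau{\rho!}.$$
Suppose that all $|\ln(\hat\pi_i/\pi_i)|\le\xi\le1$. By (A2), polynomial growth and Markov's inequality, with probability at least $\frac56$,
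$$[\hat P-P(\tau)]\le C\big(n^2\tau N^{-1/2}+n\tau\xi\big).$$

Let $v_m=\Pi h_{m\tau}$, with $h_t$ as in Lemma 4. Then
$$v_{m+1}-\hat Pv_m=\Pi e^{\tau L}Qh_{m\tau}+(P(\tau)-\hat P)v_m.$$
Since $Qh_0=0$, Lemma 4 bounds the sum of the $L^1$ norms of these defects by
$$Cn^4/\tau+[\hat P-P(\tau)]\,(3^d+Cn^4/\tau).$$
This is at most $\varepsilon/4$ for $\tau=\lceil Cn^4/\varepsilon\rceil$, $N=\lceil Cn^4\tau^2/\varepsilon^2\rceil$ and $\xi=c\varepsilon/(n\tau)$.

Now use $v_m-\hat P^mv_0=\sum_{a<m}\hat P^{m-1-a}(v_{a+1}-\hat Pv_a)$. Induction gives $\|\hat P^m\|\le2$ and $\|\hat P^m-P(m\tau)\|\le\varepsilon/2$ for all $m$. We obtain (2) as in A.5.

The released runs cost $nN\tau\le Cn^{17}\varepsilon^{-5}$. A further $Cn^3\xi^{-2}\ln n$ unit-length runs in two-state umbrellas give the required $\hat\pi$ with probability at least $\frac56$. ∎

## Appendix B: The branching model and proof of Theorem 1(b)

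In this appendix, constants may also depend on $a$.

### B.1 Construction

Choose $a<a'<a''<a_*$. Since $\nu\coth(\nu/4)\to4$ as $\nu\to0$, there are $\beta\in(0,F)$ and $\nu>0$ such that $b=F-\beta$ is an integer multiple of $\nu$ and
$$(b-a'')\tanh\frac\beta2>\frac{\nu\coth(\nu/4)}{t_{\rm loc}}.\tag{B1}$$

The graph has four parts:

- a *slope* with states $i=0,\dots,\ell$ and weights $e^{Fi}$;
- an arm $A$ attached to state $0$, with states $j=1,\dots,\ell$ and weights $e^{Fj}$;
- two arms $B_1,B_2$ attached to the *junction* $i=\ell$, each with states $j=1,\dots,3\ell$ and weights $e^{F(\ell+j)}$.

A configuration is a state together with $y\in\{0,\nu,\dots,y_{\max}\}$, where $y_{\max}=\nu\lceil6F\ell/\nu\rceil$. Its weight is the weight of its state times $e^{-y}$.

Put
$$r_\pm=\frac1{1+e^{\mp\beta}},\qquad \omega=\frac{r_-}2,\qquad r_0=\frac1{4t_{\rm loc}\sinh^2(\nu/4)}.$$
The jumps are as follows. Any jump that would leave the configuration space is omitted.

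- Within a state, $y\to y\pm\nu$ at rate $r_0e^{\mp\nu/2}$.
- On the slope, $(i,y)\to(i\pm1,y\pm b)$ at rate $r_\pm$.
- Along each arm, including its attaching edge, $y$ is unchanged. The rate is $\omega$ outward and $\omega e^{-F}$ inward.

For $y>a\ell$, the junction is connected only to $B_1$ in system 1, and only to $B_2$ in system 2. In a reference system 0 it is connected to neither. All three systems are reversible for the same $\mu$.

We check the assumptions. A ball of radius $R$ has at most $3R+1$ states. Exit rates are at most one, and neighboring weights have ratio $e^{\pm F}$. Since $\omega\ge e^{-F}/4$, the flux condition holds with $\alpha=e^{-F}/8$ for large $\ell$.

Within a state, the nonzero relaxation rates of the reflecting walk have the form $2r_0(\cosh(\nu/2)-\cos\vartheta)$. They are at least $4r_0\sinh^2(\nu/4)=1/t_{\rm loc}$. The downward drift of $y$ away from the boundaries is $2\nu r_0\sinh(\nu/2)$, which equals the right side of (B1).

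### B.2 The two systems reach different products

Start system $s\in\{1,2\}$ in local equilibrium at the outer end of $A$, and put $t_*=e^{2F\ell}$. We show that, with probability $1-o(1)$, it lies in $B_s$ throughout $[t_*,2t_*]$.

*The upper boundary is not reached.* The initial density relative to $\mu$ is at most $Ce^{3F\ell}$, and the total jump rate is bounded. By stationarity, the probability of reaching $y>y_{\max}-b$ by time $2t_*$ is at most $Ce^{3F\ell}t_*e^{-y_{\max}}=o(1)$. We may therefore ignore this boundary.

*The junction is reached in time.* Until it reaches the junction, the state index moves as a birth–death chain in which some backward jumps are omitted. The omissions can only shorten the hitting time. Without them, the chain has weights $e^{Fj}$ on $A$ and $e^{\beta i}$ on the slope, all between $1$ and $e^{F\ell}$. Its mean hitting time is at most $C\ell^2e^{F\ell}=o(t_*)$.

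*On arrival, $y$ is large.* Put $Z=y-a''i$ on the slope. If no jumps were omitted, $Z$ would have positive drift by (B1). Every omitted jump would have decreased $Z$. Hence, for a small constant $\lambda>0$, $e^{-\lambda Z}$ is a supermartingale while $0<i<\ell$. So is $e^{-\beta i}$.

An excursion from state $1$ thus returns to $0$ before reaching $\ell$ with probability at most $e^{-\beta}$. It ends at $\ell$ with $y\le a'\ell$ with probability at most $e^{\lambda a''-\lambda(a''-a')\ell}$. The expected number of excursions is bounded. The first arrival at the junction therefore has $y>a'\ell$ with probability $1-o(1)$.

*The product is fixed.* During the next $\sqrt\ell$ time units there are $o(\ell)$ jumps with probability $1-o(1)$, so $y$ stays above $a\ell$. In this period the state index, measured from the junction, follows a birth–death chain on $\mathbb Z$ that does not depend on $\ell$. On both half-lines this chain drifts in the direction of $B_s$. Its depth $j$ in $B_s$ at the end of the period therefore tends to infinity in probability.

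On that arm, $e^{-Fj}$ is harmonic except at the outer end, where its drift is at most $e^{-3F\ell}$. The probability of returning to the junction within time $2t_*$ is thus at most $e^{-Fj}+2t_*e^{-3F\ell}$, which tends to zero.

For every $t\in[t_*,2t_*]$, the corresponding rows of $P(t)$ in the two systems consequently have $\ell^1$ distance $2-o(1)$.

### B.3 The two systems produce almost the same data

System $s$ differs from system 0 only by the jumps between the junction and $B_s$ at $y>a\ell$. Call these the *extra jumps*.

Fix any bias, and let $\bar\gamma$ be the larger of its values on the two states concerned. Its normalizing constant satisfies $\sum_i\gamma_i\pi_i\ge\bar\gamma\pi_\ell$, where $\pi_\ell$ is the probability of the junction. Within a state, $y>a\ell$ has probability at most $e^{-a\ell}$. By (1), the equilibrium frequency of extra jumps, in both directions together, is at most
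$$2\omega e^{-a\ell}\le\tfrac12e^{-a\ell}.$$

A distribution bounded by $e^w\mu^\gamma$ keeps this bound as it evolves. Conditioning on the earlier runs and summing, the probability of any extra jump during the protocol is at most $\frac12Te^{w-a\ell}$.

On histories without extra jumps, the likelihood in system $s$ is at most that in system 0. The observed jumps have the same rates, and the total jump rates are no smaller. The total variation distance between the two data distributions is therefore at most $\frac12Te^{w-a\ell}$. Between systems 1 and 2 it is at most $Te^{w-a\ell}$.

By B.2, no estimate is within $\frac12$ of both rows when $\ell$ is large. Success with probability $\frac23$ in both systems thus requires total variation distance at least $\frac13$. This proves (3). ∎
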